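# The Exact Cost of the Representation Dimension in Self-interpretable Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DeepIn model of Tan, Liu and Lin (2026) applies a neural network to $d_0$ linear combinations of $s_0$ out of $d$ covariates. For a link of Hölder smoothness $\beta$, they prove selection consistency under a condition on the estimator itself, and deduce a risk bound of order $d_0^{\beta\vee1+\lfloor\beta\rfloor}(n/\log^c n)^{-2\beta/(2\beta+d_0)}$. We show that, when $d_0s_0\log(nd)\le n^\alpha$ for some $\alpha<1$, the minimax risk is
$$\min\Big\{1,\ d_0^{\kappa}\,n^{-2\beta/(2\beta+d_0)}+d_0s_0\log(nd)/n\Big\}$$
up to constants free of $n,d,d_0,s_0$. Here $\kappa=2$ for $1<\beta<2$ and $\kappa=\beta$ otherwise, which lowers the earlier exponent for every $\beta\ne1$. A penalized network attains this risk without knowing $\beta$, $d_0$ or $s_0$, and without a signal condition. It also yields selection consistency for diverging $d_0$ under conditions on the population alone. For $\beta\notin(1,2)$, the largest learnable dimension is $(2+o(1))\log n/\log\log n$.

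*Keywords:* Dimension dependence, Minimax risk, Multi-index model, Network approximation, Variable selection

## 1 Introduction

A neural network is easier to read when its inputs first pass through a matrix with few rows and few nonzero columns. The rows name the features that matter, and the columns name the variables. This bottleneck should also ease the curse of dimensionality. But the number of features is learned from the data and need not be small. Exactly how does the error grow with this number, and how many features can a sample of size $n$ support?

Tan, Liu and Lin (2026), henceforth TLL, study the model $Y\sim g(BX)$ with rectified power unit (RePU) networks. Their Theorem 1 recovers the number $d_0$ of features, the number $s_0$ of variables and the network size. Their Theorem 2 and Corollary 1 build on it to bound the risk by a multiple of
$$d_0^{\beta\vee1+\lfloor\beta\rfloor}(n/\log^c n)^{-2\beta/(2\beta+d_0)},\qquad c\in\{3,5\}.\tag{1}$$
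The power of $d_0$ is the square of the approximation factor of Jiao et al. (2023), which replaced the exponential factors of earlier work such as Schmidt-Hieber (2020). The recent tensor extension by Chen et al. (2026) uses the same factor.

For a fixed dimension much more is known. The power of $n$ in (1) is optimal (Stone, 1982), and networks can attain it without logarithms (Liu et al., 2022; Nagler, 2026). Alquier and Biau (2013) and Steffen (2025) adapt to sparse index structure up to logarithms. Comminges and Dalalyan (2012) give tight selection conditions for a growing number of relevant variables, under Fourier smoothness and a regular design.

Three questions remain. First, we know of no lower bound that decides the right power of $d_0$. Second, the first condition of TLL's Theorem 1 restricts the fitted coefficients, so it is not a condition on the data distribution. Third, (1) inherits that condition, although prediction should not require correct selection.

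We address all three. The right power of $d_0$ is the number $\kappa=\kappa(\beta)$ below.

| Smoothness | Exponent in (1) | Optimal exponent $\kappa$ |
|---|---|---|
| $0<\beta\le1$ | $1$ | $\beta$ |
| $1<\beta\le2$ | $\beta+1$ | $2$ |
| $\beta>2$ | $\beta+\lfloor\beta\rfloor$ | $\beta$ |

Our strategy is to replace multivariate Taylor expansion by interpolation in one coordinate at a time. A standard high-order interpolation operator has norm greater than one, so its $r$-fold tensor product has exponentially large norm. We instead interpolate linearly and add a high-order correction computed on a grid about $\sqrt r$ times coarser. The resulting operator reproduces polynomials and has norm at most $1+1/r$. Its tensor product is therefore bounded in every dimension.

The closest result in approximation theory is due to Krieg (2019). He considers functions on $[0,1]^r$ with bounded partial derivatives up to an integer order $\beta$. For even $\beta$, he shows that the best uniform error from $m^r$ noiseless values is of order $r^{\beta/2}m^{-\beta}$. For odd $\beta\ge3$, his bounds leave the power of $r$ between $\beta/2$ and $(\beta+1)/2$. Our construction gives $\beta/2$ in that case too, and covers noninteger smoothness. Telescoping over coordinates, and volume arguments with high-dimensional bumps, come from this literature (Hinrichs et al., 2017; Krieg, 2019).

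Section 2 defines the estimator. Section 3 gives selection consistency and error bounds, Section 4 gives lower bounds, and Section 5 concludes. Proofs are in the Supplementary Materials that follow.

**Notations.** As in TLL, $\lfloor\beta\rfloor$ is the largest integer strictly below $\beta$. The class $\mathcal H_\beta([0,1]^r,H)$ consists of the functions whose partial derivatives of orders $0,\dots,\lfloor\beta\rfloor$ are bounded by $H$, and whose partial derivatives of order $\lfloor\beta\rfloor$ satisfy
$$|D^{\boldsymbol\alpha}g(z)-D^{\boldsymbol\alpha}g(z')|\le H|z-z'|_2^{\beta-\lfloor\beta\rfloor}.$$
We write $\bar z$ for the point of $[0,1]^r$ nearest to $z\in\mathbb R^r$. The norms $\|\cdot\|$ and $\|\cdot\|_n$ are those of $L^2(P_X)$ and of the empirical measure $\mathbb P_n$, and $n\ge3$. Constants $c,C$ may depend on the fixed quantities $\beta,H,\sigma,\Psi,p,q,\lambda,\alpha$ introduced below. **They never depend on $n$ or on any dimension.**

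## 2 Method

We observe $n$ independent copies of $(X,Y)$, with $X\in[0,1]^d$.

**Assumption 1.** The target is $f_0(X)=g_0(B_0X)$ with $g_0\in\mathcal H_\beta([0,1]^{d_0},H)$. The matrix $B_0\in[-1,1]^{d_0\times d}$ satisfies $B_0X\in[0,1]^{d_0}$ almost surely. Its nonzero columns form a set $S_0$ of size $s_0\ge d_0\ge1$.

**Assumption 2.** The loss is $L(u,y)=\Psi(u)-yu$, where $\Psi''$ is continuous and positive. The error $\varepsilon=Y-\Psi'(f_0(X))$ satisfies $E(e^{t\varepsilon}\mid X)\le e^{\sigma^2t^2/2}$ for all real $t$.

Least squares corresponds to $\Psi(u)=u^2/2$, and cross-entropy to $\Psi(u)=\log(1+e^u)$. The law of $X$ is otherwise arbitrary. Networks use the activation $t_+^p$ for a fixed integer $p\ge2$, and biases count as weights.

### 2.1 The hidden features

Fix an integer $q\ge2$. The method will cover every $\beta\le q+1$. Let $\pi_0,\dots,\pi_q$ be the Lagrange polynomials for the nodes $0,\dots,q$. For a dimension $r$, put
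$$c_q=\frac18\max_{0\le t\le q}\sum_{j=0}^q|\pi_j''(t)|,\qquad K_r=\big\lceil\sqrt{2c_qr}\,\big\rceil,$$
and take an integer $m\ge qK_r$.

For a function $u$ on $[0,1]$, let $Iu$ be its piecewise linear interpolant at $0,1/m,\dots,1$. For $0\le i<m$, let $i_*=\min(i,m-qK_r)$. Let $\Pi_iu$ be the polynomial of degree at most $q$ that interpolates $u$ at the points $(i_*+jK_r)/m$, $0\le j\le q$. The interval spanned by these points contains the cell $[i/m,(i+1)/m]$. On that cell, define
$$Tu=Iu+(\Pi_iu-I\Pi_iu).\tag{2}$$

The function $Tu$ agrees with $u$ on the grid. Put $\gamma(w)=\min(1,w_+)$ and $P_{i,u}(w)=Tu((i+w)/m)-u(i/m)$ for $w\in[0,1]$. Each $P_{i,u}$ is a polynomial of degree at most $q$, and
$$Tu(\bar t)=u(0)+\sum_{i=0}^{m-1}P_{i,u}\{\gamma(mt-i)\},\qquad t\in\mathbb R.\tag{3}$$

RePU networks have no corners, so we smooth $\gamma$. Let $U$ be a sum of $p-1$ independent uniform variables on $[0,1]$, and set
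$$\tilde\gamma(w)=E\gamma(w+\eta U),\qquad \eta=(12pq^2rm^{q+2})^{-1}.$$
Replacing $\gamma$ by $\tilde\gamma$ in (3) defines a linear operator $\tilde Tu(t)=\sum_{k=0}^mu(k/m)\varphi_k(t)$. The hidden features are
$$\Phi_{\mathbf k}(z)=\prod_{j=1}^r\varphi_{k_j}(z_j),\qquad \mathbf k\in\{0,\dots,m\}^r.$$

### 2.2 The estimator

A candidate is a pair $\mu=(\theta,B)$ with fitted function $f_\mu(x)=g_\theta(Bx)$. The nonzero matrix $B$ has $r=r_\mu\le d$ rows, and its entries are multiples of $(nd)^{-2}$ in $[-1,1]$. Its nonzero columns form a set $S_\mu$ of size $s_\mu$. The link ranges over one of two classes, each with a size penalty $w_\mu$.

* **Grid networks.** Here $g_\theta=\sum_{\mathbf k}\theta_{\mathbf k}\Phi_{\mathbf k}$, with any $m\ge qK_r$ and $|\theta_{\mathbf k}|\le H$. We set $w_\mu=(m+1)^r$. Fixing the hidden layers to avoid logarithms follows Liu et al. (2022).
* **Fully trained networks.** Here $g_\theta$ is any RePU network with $r\le n$ inputs and at most $n$ nonzero weights, truncated to $[-3H,3H]$. Each weight is a ratio of integers of absolute value at most $n^{c_*}$, where $c_*$ is a sufficiently large constant depending on $p,q,H$. We set $w_\mu=\|\theta\|_0\log n$.

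For either class, $\hat\mu$ minimizes
$$\mathcal R_n(\mu)=\frac1n\sum_{i=1}^nL(f_\mu(X_i),Y_i)+\frac{\lambda\rho(\mu)}n,\qquad \rho(\mu)=r_\mu s_\mu\log(nd)+w_\mu.\tag{4}$$
Thus we count rows, columns and weights, where TLL penalize their norms. This is model selection in the sense of Barron et al. (1999).

For structure recovery, fix a tolerance $\tau>0$. Among the candidates with $\mathcal R_n(\mu)\le\mathcal R_n(\hat\mu)+\tau$, let $\tilde\mu$ minimize $(s_\mu,r_\mu,w_\mu)$ in lexicographic order.

## 3 Selection consistency and error analysis

The analysis rests on the following approximation result.

**Proposition 1 (Approximation error).** *Let $0<\beta\le q+1$ and $r\ge1$.*

*(1) For $m\ge qK_r$, we have $\sum_{\mathbf k}|\Phi_{\mathbf k}|\le e$ on $\mathbb R^r$, and every $g\in\mathcal H_\beta([0,1]^r,H)$ satisfies*
$$\sup_{z\in\mathbb R^r}\Big|\sum_{\mathbf k}g(\mathbf k/m)\Phi_{\mathbf k}(z)-g(\bar z)\Big|\le Cr^{\kappa/2}m^{-\beta}.$$
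*Every linear combination of the $\Phi_{\mathbf k}$ is a RePU network with at most $q+1+\lceil\log_2r\rceil$ hidden layers and $Cr(m+1)^r$ nonzero weights.*

*(2) There is $c>0$ such that the following holds whenever $r^{\kappa/2}m^{-\beta}\le1$. Any class that approximates all members of $\mathcal H_\beta([0,1]^r,H)$ uniformly within $cr^{\kappa/2}m^{-\beta}$ realizes every sign pattern on some set of at least $(2m)^r$ points.*

In particular, no linear space of dimension $(m+1)^r$ improves on part (1) by more than a constant in this range. For $\beta>1$, the proof of part (1) uses only boundedness and smoothness along the coordinate axes. It therefore applies to Krieg's class.

**Definition 1 (Signal strengths).** Let $X_{-j}$ be $X$ without its $j$th coordinate, and set
$$\delta_{\rm var}^2=\min_{j\in S_0}E\operatorname{Var}\{f_0(X)\mid X_{-j}\},\qquad \delta_{\rm dim}^2=\inf_AE\operatorname{Var}\{f_0(X)\mid AX\}.$$
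The infimum is over matrices with fewer than $d_0$ rows whose nonzero columns lie in $S_0$; we set $\delta_{\rm dim}=\infty$ if $d_0=1$. Let $e_k$ be the minimum of $\|f_\mu-f_0\|^2$ over fully trained candidates with $r_\mu=d_0$, $S_\mu=S_0$ and $\|\theta\|_0\le k$.

Positive values of $\delta_{\rm var}$ and $\delta_{\rm dim}$ express that no variable and no feature can be discarded. Define
$$\epsilon_n^2=\min\Big\{1,\ d_0^\kappa\,\nu^{-2\beta/(2\beta+d_0)}+\frac{d_0s_0\log(nd)}n\Big\},\tag{5}$$
where $\nu=n$ for grid networks and $\nu=n/\log n$ for fully trained networks.

In the next two theorems, Assumptions 1 and 2 hold, $\beta\le q+1$ and $\lambda\ge\lambda_0$. The constant $\lambda_0$ depends only on $H,\sigma,\Psi,p,q$.

**Theorem 1 (Selection consistency).** *There are constants $C_1,C_2$ such that, if $C_1\epsilon_n^2\le\tau\le1$, the following hold with probability at least $1-1/n$.*

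*(1) (Variables) If $\delta_{\rm var}^2>C_2\tau$, then $S_{\tilde\mu}=S_0$.*

*(2) (Dimension) If also $\delta_{\rm dim}^2>C_2\tau$, then $r_{\tilde\mu}=d_0$.*

*(3) (Network size) For fully trained networks, suppose further that an integer $k_0\ge1$ satisfies $C_1(e_{k_0}+k_0\log n/n)\le\tau$ and $e_{k_0-1}>C_2\tau$. Then $\|\tilde\theta\|_0=k_0$.*

None of these conditions involves the estimator, and $d_0,s_0,d$ may all diverge. Part (3) concerns targets that are well fitted with $k_0$ weights and poorly fitted with fewer. As in TLL, the admissible tuning range depends on the unknown complexity. Their signal strength is measured on the parameters and ours on the regression function, so the two sets of conditions are not nested.

**Theorem 2 (Non-asymptotic error bound).** *(1) For all $n,d,d_0,s_0$,*
$$E\|f_{\hat\mu}-f_0\|^2\le C\epsilon_n^2.$$

*(2) Under the conditions of Theorem 1(1), solve (4) again using only the variables in $S_{\tilde\mu}$, with $s_{\tilde\mu}$ in the role of $d$. The resulting estimator satisfies the same bound with $\log n$ in place of $\log(nd)$.*

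Part (1) requires no signal condition, and $\hat\mu$ does not use $\beta$, $d_0$ or $s_0$. The second term of (5) is the cost of learning $B_0$. A corresponding term is contained in the stochastic error of TLL's Theorem 2, although (1) does not display it.

Grid networks incur no logarithm in the first term. Fully trained networks incur the factor $(\log n)^{2\beta/(2\beta+d_0)}$, which is at most $e^{2\beta}$ once $d_0\ge\log\log n$.

## 4 Minimax lower bounds

Consider either regression with $N(0,\sigma^2)$ errors or the logistic model. Let $\mathcal P(r,s)$ be the set of such distributions that satisfy Assumption 1 with $d_0=r$ and $s_0\le s$.

**Theorem 3 (Lower bounds).** *Let $\beta>0$ and $0<\alpha<1$.*

*(1) (Estimation) If $1\le r\le s\le d$ and $rs\log(nd)\le n^\alpha$, then*
$$\inf_{\hat f}\sup_{\mathcal P(r,s)}E\|\hat f-f_0\|^2\ge c\min\Big\{1,\ r^\kappa n^{-2\beta/(2\beta+r)}+\frac{rs\log(nd)}n\Big\}.$$

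*(2) (Selection) Let $d\ge2r$. For every estimator $\hat S$, there is a distribution in $\mathcal P(r,r)$ with $P(\hat S\ne S_0)\ge1/3$ and*
$$\delta_{\rm var}^2\ge c\min\Big\{1,\ r^\beta\Big(\frac{\log(d/r)}{n^2}\Big)^{2\beta/(4\beta+r)}\Big\}.$$

Theorems 2(1) and 3(1) together identify the minimax risk. Part (2) shows that the power of $d_0$ is also necessary for selection when $\beta\notin(1,2)$. Indeed, its bound is at least $c\epsilon_n^2$, with $\nu=n$, when
$$\log(d/r)\ge e^{-r}n^{r/(2\beta+r)}\quad\text{and}\quad r^2\log(nd)\le Cn^{r/(2\beta+r)}.$$

**Corollary 1 (Largest learnable dimension).** *Let $r\sim a\log n/\log\log n$ for some $a>0$, with $r\le s\le d$ and $rs\log(nd)\le n^\alpha$. Put $a_\beta=2\beta/\kappa$, which equals $\beta$ for $1<\beta<2$ and $2$ otherwise.*

*(1) If $a<a_\beta$, the minimax risk over $\mathcal P(r,s)$ is $(\log n)^{\kappa-2\beta/a+o(1)}\to0$. With $\tau=1/\log\log n$, we have $P(S_{\tilde\mu}=S_0)\to1$ whenever $\delta_{\rm var}$ is bounded away from zero.*

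*(2) If $a>a_\beta$, the minimax risk is bounded away from zero.*

*(3) If $a>2$, there are $\alpha<1$ and an admissible sequence $d$, with $s=r$, for which no method selects $S_0$ uniformly consistently, even when $\delta_{\rm var}\ge c$.*

In this regime, (1) tends to zero only if $a\le2\beta/(\beta\vee1+\lfloor\beta\rfloor)$. That number is $6/5$ at $\beta=3$ and tends to $1$ as $\beta$ grows. For smooth links, the true range of dimensions is therefore almost twice as large.

The jump of $\kappa$ at $\beta=1$ comes from the definition of the Hölder class. At $\beta=1$ it bounds the Euclidean length of the gradient, whereas for $\beta>1$ it bounds each partial derivative separately.

## 5 Conclusion

We have determined the minimax risk of the DeepIn model with constants that do not depend on any dimension. The same approximation bound gives selection consistency for a growing representation without assumptions on the fitted network.

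Our estimators are global minimizers with counting penalties. We give no efficient algorithm and make no claim about TLL's group lasso estimator. The gain over (1) is polynomial in $d_0$ and is only logarithmic in $n$ when $d_0$ is fixed. The selection condition is shown to be optimal only for variables, in the ranges given in Section 4. Finally, the lower bounds use unfavourable designs, and particular designs may allow smaller errors.

## Supplementary Materials

### A. Proof of Proposition 1(1)

Write $K=K_r$, so that $c\sqrt r\le K\le C\sqrt r$, and let $|u|_m=\max_k|u(k/m)|$. Extend $u$, $Iu$ and $Tu$ to $\mathbb R$ by evaluating them at $\bar t$, and extend $g$ by evaluating it at $\bar z$.

**Step 1: stability.** On a cell of length $1/m$, linear interpolation of a smooth function $v$ has error at most $\max|v''|/(8m^2)$. The Lagrange formula gives, on cell $i$,
$$|(\Pi_iu)''|\le 8c_q(m/K)^2\max_{0\le j\le q}|u((i_*+jK)/m)|.$$
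Hence, on that cell,
$$|Tu-Iu|\le c_qK^{-2}\max_{0\le j\le q}|u((i_*+jK)/m)|\le\frac{|u|_m}{2r}.\tag{6}$$

It follows that $|P_{i,u}|\le3|u|_m$ on $[0,1]$. Markov's polynomial inequality then gives $|P_{i,u}'|\le6q^2|u|_m$ there. Both $\gamma$ and $\tilde\gamma$ take values in $[0,1]$, and they differ by at most $p\eta$. By (3),
$$\|\tilde Tu-Tu\|_\infty\le6q^2pm\eta\,|u|_m=\frac{|u|_m}{2rm^{q+1}}.\tag{7}$$
Since $\|Iu\|_\infty\le|u|_m$, we obtain $\|\tilde Tu\|_\infty\le(1+1/r)|u|_m$. Equivalently, $\sum_k|\varphi_k|\le1+1/r$. Therefore $\sum_{\mathbf k}|\Phi_{\mathbf k}|\le e$.

**Step 2: error in one coordinate.** Let $V=I$ if $\beta\le2$, and let $V$ be the identity operator if $\beta>2$. We claim that every $u\in\mathcal H_\beta([0,1],H)$ satisfies
$$\|\tilde Tu-Vu\|_\infty\le Cr^{\beta/2-1}m^{-\beta}.\tag{8}$$

Fix cell $i$. Write $u=P+v$, where $P$ is the Taylor polynomial of degree $\lfloor\beta\rfloor\le q$ at $i/m$. Then $|v(t)|\le H|t-i/m|^\beta$. On the cell, this and (6) give
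$$|Iv-v|\le2Hm^{-\beta},\qquad |Tv-Iv|\le c_qK^{-2}H(qK/m)^\beta\le Cr^{\beta/2-1}m^{-\beta}.\tag{9}$$
By (2), $TP=P$. If $\beta\le2$, then also $IP=P$, so $Tu-Iu=Tv-Iv$. If $\beta>2$, then $Tu-u=(Tv-Iv)+(Iv-v)$ and $r^{\beta/2-1}\ge1$. In both cases, (9) and (7) yield (8).

**Step 3: all coordinates.** A subscript $j$ indicates that an operator acts on coordinate $j$. Operators on different coordinates commute, so
$$\tilde T_1\cdots\tilde T_rg-V_1\cdots V_rg=\sum_{j=1}^r\tilde T_1\cdots\tilde T_{j-1}V_{j+1}\cdots V_r(\tilde T_j-V_j)g.$$
In each summand, the operators preceding $\tilde T_j-V_j$ have combined norm at most $e$. Applying (8) to the sections of $g$ bounds the sum by $Cr^{\beta/2}m^{-\beta}$. This proves the error bound for $\beta>2$.

For $\beta\le2$, it remains to bound $I_1\cdots I_rg-g$. If $\beta\le1$, the interpolant is an average of values of $g$ within Euclidean distance $\sqrt r/m$, so the error is at most $Hr^{\beta/2}m^{-\beta}$. If $1<\beta\le2$, the same telescoping and the first inequality of (9) give $2Hrm^{-\beta}$. Since $\kappa\ge\beta$, the error bound follows in every case.

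**Step 4: the network.** RePU networks compute polynomials exactly (Li et al., 2020). Indeed, $t^p=t_+^p+(-1)^p(-t)_+^p$, and the functions $(t+l)^p$, $0\le l\le p$, form a basis over $\mathbb Q$ of the polynomials of degree at most $p$. Thus the identity and the product $xy=\{(x+y)^2-(x-y)^2\}/4$ each need one hidden layer of bounded size, with fixed rational weights and no output bias. Also,
$$E(w+\eta U)_+=\frac1{p!\,\eta^{p-1}}\sum_{l=0}^{p-1}(-1)^{p-1-l}\binom{p-1}l(w+l\eta)_+^p.$$
Since $\gamma(w)=w_+-(w-1)_+$, one layer computes all the $\tilde\gamma(mz_j-i)$. A further $q-1$ layers compute their powers up to $q$.

Each $\varphi_k(z_j)$ is an affine combination of these powers, and we pass it through one identity layer. Each $P_{i,u}$ involves at most $q+3$ grid values of $u$, so the layers so far use at most $Crm$ nonzero weights.

Now merge groups of coordinates in pairs, for $\lceil\log_2r\rceil$ layers, forming all products of their features. An unpaired group passes through identity units. At most $2r$ groups occur, each with at most $(m+1)^r$ features. This gives the stated depth and size. ∎

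For later use, note that the affine combinations above have bounded coefficients with denominator $q!K^q$. Moreover $r\le Cm^2$, $K\le m$ and $m\ge2$. Hence all hidden weights are ratios of integers bounded by $m^C$, where $C$ depends only on $p,q$. Each output weight is a fixed rational multiple of some $\theta_{\mathbf k}$.

### B. Proofs of Theorems 1 and 2

Set $f_0(x)=g_0(\overline{B_0x})$ for all $x$. By Proposition 1, every candidate satisfies $|f_\mu|\le3H$. Define
$$J(\mu)=\|f_\mu-f_0\|^2+\rho(\mu)/n.$$

**Lemma B1.** *For $\lambda\ge\lambda_0$, there is a constant $A\ge1$ such that, with probability at least $1-1/n$, all candidates satisfy*
$$A^{-1}J(\mu)\le\mathcal R_n(\mu)-\mathbb P_nL(f_0(X),Y)\le AJ(\mu).\tag{10}$$

*Proof.* We use Theorem 14.1 of Wainwright (2019), which states the following. Let $\mathcal U$ be a star-shaped class of functions bounded by $b$, and let $\xi_i$ be independent random signs. Suppose that $\delta>0$ satisfies
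$$E\sup_{u\in\mathcal U,\ \|u\|\le\delta}\Big|\frac1n\sum_i\xi_iu(X_i)\Big|\le\frac{\delta^2}b.$$
Then, for $t\ge\delta$, all $u\in\mathcal U$ satisfy $|\|u\|_n^2-\|u\|^2|\le(\|u\|^2+t^2)/2$ with probability at least $1-c'e^{-c''nt^2/b^2}$. The constants $c',c''$ are universal.

Let $\mathcal U$ consist of the functions bounded by $b=4H$ in a linear space of dimension $D$. Expanding in an orthonormal basis bounds the expectation above by $\delta\sqrt{D/n}$, so $\delta=b\sqrt{D/n}$ is admissible. With probability at least $1-Ce^{-x}$, all $u\in\mathcal U$ then satisfy
$$\big|\|u\|_n^2-\|u\|^2\big|\le\frac{\|u\|^2}2+\frac{C(D+x)}n,\qquad |\mathbb P_n\varepsilon u|\le C\|u\|_n\sqrt{\frac{D+x}n}.\tag{11}$$
For the second inequality, condition on the covariates. The vectors $(u(X_i))_i$ lie in a subspace whose unit sphere has a $1/2$-net of at most $5^D$ points. Apply the sub-Gaussian tail bound to each point of this net.

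Divide the candidates into models, by fixing $(B,m)$ for grid networks and $(B,g_\theta,\|\theta\|_0)$ for fully trained networks. Within a model, $\rho$ is constant and the functions $f_\mu-f_0$ lie in a space of dimension $D\le\rho$.

There are at most $d^s\{2(nd)^2+1\}^{rs}\le(nd)^{4rs}$ matrices with $r$ rows and $s$ nonzero columns. A network with $k$ nonzero weights has at most $k$ hidden neurons that are not identically zero. It is specified by the source, target and value of at most $k$ weights. The number of fully trained links of size $k$ is therefore at most
$$\{3n^{2c_*}(r+k+1)(k+1)\}^k\le n^{Ck}.$$
Consequently, with $x=C'\rho$ and $C'$ large enough, a union bound makes (11) hold for all models with probability at least $1-1/n$.

For $u=f_\mu-f_0$, Taylor's formula gives
$$L(f_\mu,Y)-L(f_0,Y)=\tfrac12\Psi''(\zeta)u^2-\varepsilon u$$
for some $|\zeta|\le3H$. On this interval, $\Psi''$ lies between positive constants. By (11) and Young's inequality,
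$$A_0^{-1}\|u\|^2-A_0\rho/n\le\mathbb P_n\{L(f_\mu,Y)-L(f_0,Y)\}\le A_0(\|u\|^2+\rho/n),$$
where $A_0\ge1$ depends only on $H,\sigma,\Psi,p,q$. Take $\lambda_0=2A_0$ and add $\lambda\rho/n$. ∎

**Lemma B2.** *There is $c_0\in(0,1)$ such that, if $\epsilon_n^2\le c_0$, some candidate $\mu_*$ has $r_{\mu_*}=d_0$, $S_{\mu_*}=S_0$ and $J(\mu_*)\le C\epsilon_n^2$.*

*Proof.* Put $r=d_0$, $y=\nu^{1/(2\beta+r)}$ and $m=\lceil y/2\rceil-2$. Since $r^\beta y^{-2\beta}\le c_0$, a small $c_0$ ensures that $m\ge qK_r$ and $m\ge y/4$.

Round the entries of $B_0$ away from zero to multiples of $(nd)^{-2}$, leaving zeros unchanged. The resulting matrix $B_*$ has the same nonzero columns, and $|B_*X-B_0X|_1\le n^{-2}$. Let $\theta_{\mathbf k}$ be $g_0(\mathbf k/m)$ rounded toward zero to a multiple of $1/n$. Proposition 1 and the smoothness of $g_0$ give
$$\|f_{\mu_*}-f_0\|\le Cr^{\kappa/2}m^{-\beta}+e/n+Hn^{-2(\beta\wedge1)}\le C\epsilon_n.$$

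Furthermore,
$$r(m+1)^r\le r2^{-r}y^r\le\nu y^{-2\beta}\le\nu\epsilon_n^2.$$
For small $c_0$, the network has at most $n$ nonzero weights and $r,m\le n$. By the remark after Step 4, it is also a fully trained candidate. In either class, $\rho(\mu_*)\le Cn\epsilon_n^2$. ∎

**Proof of Theorem 1.** Take $C_1\ge\max(1/c_0,2A)$ large enough that $AJ(\mu_*)\le\tau$, and work on the event of Lemma B1. Call $\mu$ admissible if $\mathcal R_n(\mu)\le\mathcal R_n(\hat\mu)+\tau$.

The middle term of (10) is nonnegative at $\hat\mu$. Hence every candidate with $AJ(\mu)\le\tau$ is admissible, including $\mu_*$. Conversely, every admissible candidate satisfies
$$\|f_\mu-f_0\|^2\le A\{AJ(\mu_*)+\tau\}\le C_2\tau,\qquad C_2=2A.\tag{12}$$

A candidate that omits some $j\in S_0$ is a function of $X_{-j}$, so its squared error is at least $\delta_{\rm var}^2$. By (12), $S_{\tilde\mu}\supseteq S_0$. Comparison with $\mu_*$ gives $s_{\tilde\mu}\le s_0$, which proves (1).

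The same comparison now gives $r_{\tilde\mu}\le d_0$. Strict inequality would force a squared error of at least $\delta_{\rm dim}^2$, contradicting (12). This proves (2).

For (3), a candidate attaining $e_{k_0}$ has $J\le2\tau/C_1$ and is admissible. Thus $\|\tilde\theta\|_0\le k_0$. Strict inequality is excluded by (12) and $e_{k_0-1}>C_2\tau$. ∎

**Proof of Theorem 2.** The squared error never exceeds $16H^2$, which settles the case $\epsilon_n^2>c_0$. Otherwise, (10) gives $J(\hat\mu)\le A^2J(\mu_*)\le C\epsilon_n^2$ with probability at least $1-1/n$. Since $1/n\le\epsilon_n^2$, part (1) follows.

With probability at least $1-1/n$, the refitted estimator equals the estimator computed from the fixed set $S_0$. Part (1) applies to the latter with $d=s_0$. If $s_0\le n$, then $\log(ns_0)\le2\log n$. If $s_0>n$, the claimed bound is a constant. This proves (2). ∎

### C. Proofs of the lower bounds

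Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. For $0<h\le1/180$, define two bumps on $\mathbb R^r$:
$$\phi_1(z)=\chi\Big(\frac{|z|_2^2}{rh^2}\Big),\qquad \phi_2(z)=\chi\Big(\frac1r\sum_{j=1}^r\psi(z_j/h)\Big),\qquad \psi(t)=\sqrt{1+t^2}-1.$$
Both equal $1$ on $[-h/2,h/2]^r$. The first vanishes for $|z|_2\ge\sqrt rh$. The second vanishes for $|z|_1\ge2rh$, because $\psi(t)\ge|t|-1$.

**Lemma C1.** *If $\sqrt rh\le1$, then $(\sqrt rh)^\beta\phi_1$ satisfies the Hölder conditions on $\mathbb R^r$ with constant $C$. The same holds for $rh^\beta\phi_2$ if $1<\beta<2$ and $rh^\beta\le1$.*

*Proof.* On the unit ball, the first and second derivatives of $|z|_2^2$ along unit vectors are bounded by $2$, and higher derivatives vanish. By the chain rule, any mixed derivative of $\chi(|z|_2^2)$ along at most $\lfloor\beta\rfloor+1$ unit vectors is bounded independently of $r$. Its partial derivatives up to order $\lfloor\beta\rfloor$ are therefore bounded and Lipschitz in the Euclidean norm, and hence Hölder. Scaling by $\sqrt rh\le1$ proves the first claim.

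For the second, let $W$ be the argument of $\chi$ in $\phi_2$. We have $|\psi'|,|\psi''|\le1$ and $|\nabla W|_2\le1/(\sqrt rh)$. From $\partial_j\phi_2=\chi'(W)\psi'(z_j/h)/(rh)$, we get $|\partial_j\phi_2|\le C/(rh)$ and $|\nabla\partial_j\phi_2|_2\le C/(rh^2)$. Thus
$$|\partial_j\phi_2(z)-\partial_j\phi_2(z')|\le\frac C{rh}\min\Big(1,\frac{|z-z'|_2}h\Big)\le\frac{C|z-z'|_2^{\beta-1}}{rh^\beta}.$$
Multiplying these bounds by $rh^\beta\le1$ proves the claim. ∎

Take a maximal set $z_1,\dots,z_N$ in $[1/8,3/8]^r$ with pairwise $\ell_1$ distances at least $4rh$. The Euclidean distances are then at least $4\sqrt rh$. The $\ell_1$ balls of radius $4rh$ around these points cover that cube, and each has volume $(8rh)^r/r!\le(8eh)^r$. Hence
$$N\ge(90h)^{-r}.\tag{13}$$

Let $\phi=\phi_2$ if $1<\beta<2$, and $\phi=\phi_1$ otherwise. Suppose that $r^{\kappa/2}h^\beta\le1$, and define
$$g_\omega(z)=b\sum_{k=1}^N\omega_k\phi(z-z_k),\qquad \omega\in\{\pm1\}^N,\qquad b=c_1r^{\kappa/2}h^\beta.\tag{14}$$
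At any point, at most one summand has a nonzero value or derivative. The Hölder constant of the sum is therefore at most twice that of one summand. By Lemma C1, $g_\omega\in\mathcal H_\beta([0,1]^r,H)$ for a small constant $c_1$.

**Proof of Proposition 1(2).** Take $h=1/(180m)$, so that $N\ge(2m)^r$. Any function within $b/2$ of $g_\omega$ has sign $\omega_k$ at $z_k$ for every $k$. ∎

In both response models, the Kullback–Leibler divergence between the laws of $Y$ at target values $u$ and $u'$ is at most $C(u-u')^2$. We use the standard methods of Assouad, Fano and Le Cam (Tsybakov, 2009).

**Proof of Theorem 3(1).** *The first term.* Take
$$h=\tfrac1{180}\min\{n^{-1/(2\beta+r)},\ r^{-\kappa/(2\beta)}\}.$$
Let $B_0$ select the first $r$ coordinates. Let these equal $z_k+U'$, where $k$ is uniform on $\{1,\dots,N\}$ and $U'$ is independent and uniform on $[-h/2,h/2]^r$. The other coordinates are independent and uniform on $[0,1]$. Under the link (14), the target equals $b\omega_k$ on the $k$th of $N$ disjoint cells, each of probability $1/N$.

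By (13), the laws of the sample under two sign vectors that differ in one place have divergence at most
$$Cnb^2/N\le Cc_1^2r^\kappa90^rnh^{2\beta+r}\le Cc_1^2r^\kappa2^{-r}.$$
Since $\sup_rr^\kappa2^{-r}<\infty$, this is at most $1/2$ for a small $c_1$ independent of $r$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Given $\hat f$, estimate $\omega_k$ by the sign of its average over cell $k$. Under the uniform prior on $\omega$, each such estimate errs with probability at least $1/4$. Each error contributes at least $b^2/N$ to $\|\hat f-f_0\|^2$. The minimax risk is therefore at least
$$b^2/4\ge c\min\{1,r^\kappa n^{-2\beta/(2\beta+r)}\}.\tag{15}$$

*The second term.* If $r\ge2\beta/(1-\alpha)$, then $rs\log(nd)/n\le n^{\alpha-1}\le n^{-2\beta/(2\beta+r)}$, and (15) suffices. It also suffices for bounded $n$. We may thus assume that $r$ is bounded and $n$ is large. It remains to prove a lower bound $cv$, where $v=s\log(nd)/n\le n^{\alpha-1}$.

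Form $s$ disjoint groups of $G$ coordinates, where $G$ is the integer part of $d/s$. To draw $X$, choose one group uniformly, fill it with independent uniform variables on $[0,1]$, and set all other coordinates to zero. Put
$$M=\lceil v^{-1/(2\beta)}\rceil,\qquad b=c_1\sqrt v,\qquad g_0(z)=b\sin(2\pi Mz^{(1)}),$$
where $z^{(1)}$ is the first coordinate of $z$. Since $bM^\beta\le2^\beta c_1$, this link lies in the Hölder class for small $c_1$.

In group $j$, let the first row of $B_0$ have a single nonzero entry $l_j/M$ at position $i_j$, where $1\le l_j\le M$. All its other entries, and all other rows, are zero. When group $j$ is chosen, the target is $b\sin(2\pi l_jX_{i_j})$. Conditionally on that choice, the $GM$ possible functions are orthogonal and have squared norm $b^2/2$.

Regard $((i_j,l_j))_{j\le s}$ as a word over an alphabet of size $GM$. A Hamming ball of radius $s/2$ contains at most $2^s(GM)^{s/2}$ words. There is therefore a set $\mathcal V$ of at least $(GM/4)^{s/2}$ words that pairwise differ in at least $s/2$ places. Their targets have squared distances at least $b^2/2$.

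Because $M\ge n^{(1-\alpha)/(2\beta)}$ and $G\ge\max\{1,d/(2n)\}$, we have $\log|\mathcal V|\ge cs\log(nd)$, with $c$ independent of $c_1$. All pairwise divergences are at most $Cc_1^2s\log(nd)$, which is at most $\frac14\log|\mathcal V|$ for small $c_1$. By Fano's inequality, every estimate of the word has average error probability at least $1/2$ for large $n$. The minimax risk is thus at least $cb^2$. Combining this with (15) proves the claim. ∎

**Proof of Theorem 3(2).** Put $\ell=\log(d/r)$ and
$$h=\tfrac1{180}\min\{(\ell/n^2)^{1/(4\beta+r)},\ r^{-1/2}\},\qquad b=c_1(\sqrt rh)^\beta.$$
Use the links
$$g_\omega(z)=b\sum_{k=1}^N\sum_{v\in\{0,1\}^r}\omega_k(-1)^{|v|_1}\phi_1(z-z_k-v/2).$$
Centres with different $v$ are at least $1/4$ apart, so these bumps have disjoint supports. As before, the links lie in the Hölder class for small $c_1$.

Let $M$ be the integer part of $d/(2r)$, so that $\ell\le2\log(1+M)$. Let $X$ contain $2M$ independent blocks of $r$ coordinates. Each block is distributed as $z_k+v/2+U'$, where $k$, $v$ and $U'$ are independent and uniform on their ranges. Set any remaining coordinates to zero.

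In model $(j,\omega)$, the target is $g_\omega$ applied to block $j$. It equals $b\xi_{j,\omega}(X)$, where $\xi_{j,\omega}=\omega_k(-1)^{|v|_1}$ is computed from that block. If one coordinate of the block is removed, its bit of $v$ is independent of the remaining covariates, of $k$ and of the other bits, jointly. The conditional mean of the target is then zero. Hence $\delta_{\rm var}^2=b^2$, which has the required order.

Let $p_\pm$ be the densities of $Y$ at target values $\pm b$. Put $\bar p=(p_++p_-)/2$ and $t=(p_+-p_-)/(p_++p_-)$. In the Gaussian model $t(y)=\tanh(by/\sigma^2)$, and in the logistic model $|t|=\tanh(b/2)$. In both cases, $\vartheta=\int t^2\bar p\le Cb^2$.

Let $Q$ be the law under which $X$ is as above and $Y\sim\bar p$ is independent of $X$. One observation from model $(j,\omega)$ has density $1+t(Y)\xi_{j,\omega}(X)$ with respect to $Q$. The inner product in $L^2(Q)$ of two such densities is $1$ for different blocks, and $1+\vartheta\langle\omega,\omega'\rangle/N$ for the same block.

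Let $\bar P_1$ be the law of the sample when $\omega$ is uniform and $j$ is uniform on the first $M$ blocks. Define $\bar P_2$ using the last $M$ blocks. For $i=1,2$, the chi-squared divergence satisfies
$$\chi^2(\bar P_i,Q^n)=\frac{E(1+\vartheta\langle\omega,\omega'\rangle/N)^n-1}M\le\frac{\exp\{n^2\vartheta^2/(2N)\}-1}M.$$
By (13) and the choice of $h$,
$$n^2\vartheta^2/N\le Cc_1^4r^{2\beta}2^{-r}\ell\le C'c_1^4\log(1+M).$$
For $0\le x\le1$, we have $(1+M)^x-1\le xM$. Hence both divergences are at most $1/9$ for small $c_1$, and the total variation distance between $\bar P_1$ and $\bar P_2$ is at most $1/3$.

A correct value of $\hat S$ reveals which half contains the active block. The two average error probabilities therefore sum to at least $2/3$, and some model has error probability at least $1/3$. ∎

**Proof of Corollary 1.** For the given $r$, and for either choice of $\nu$,
$$r^\kappa\nu^{-2\beta/(2\beta+r)}=(\log n)^{\kappa-2\beta/a+o(1)}.$$
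The second term of (5) is at most $n^{\alpha-1}$. Parts (1) and (2) now follow from Theorems 1, 2 and 3(1).

For (3), choose $0<\alpha'<\alpha<1$ with $2(2-\alpha')<a$, and take $d=\lceil\exp(n^{\alpha'})\rceil$. Then $r^2\log(nd)\le n^\alpha$ for large $n$, and
$$r^\beta\{\log(d/r)/n^2\}^{2\beta/(4\beta+r)}=(\log n)^{\beta-2\beta(2-\alpha')/a+o(1)}\to\infty.$$
Theorem 3(2) completes the proof. ∎
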